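# Letting the Arms Set the Bonus: Dirichlet Sampling with an Unknown Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotically optimal algorithms for bounded bandits take an upper bound on the rewards as input. Without it, no algorithm has logarithmic regret on all bounded problems. We ask what happens when the exploration bonus of Dirichlet Sampling is a running maximum of the rewards of *all* arms. If the arms share an unknown upper endpoint, the resulting algorithm attains exactly the Burnetas–Katehakis constant of an oracle that knows this endpoint. More generally, it matches the oracle whenever the best arm, clipped at the endpoint of each sub-optimal arm, remains better than that arm. The remaining problems are governed by an explicit number $\Theta$. When $\Theta<1$ and the means are distinct, the regret is $T^{1-\Theta+o(1)}$, and no policy that typically explores as little as the oracle has a smaller exponent. Exploring $c$ times more replaces $\Theta$ by $c\Theta$. On light-tailed arms that are unbounded above, the same algorithm has regret $O(\log T\log\log T)$.

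## 1 Introduction

A bandit problem $\nu=(\nu_1,\dots,\nu_K)$ consists of $K$ reward distributions with means $\mu_k$. At each step a learner pulls an arm $k$ and receives an independent copy of $X_k\sim\nu_k$. All arms in this paper are light-tailed, meaning that $\mathbb E e^{a|X_k|}<\infty$ for some $a>0$. In the analysis, arm 1 is an optimal arm and $\Delta_k=\mu_1-\mu_k$. With $N_k(T)$ the number of pulls of arm $k$ in $T$ steps, the regret is
$$\mathcal R_T=\sum_{k}\Delta_k\,\mathbb E[N_k(T)].$$

Let $b_k\le\infty$ be the upper endpoint of the support of $\nu_k$, and let $B=\max_k b_k$. With $\inf\emptyset=\infty$, define
$$\mathcal K^m(F,\mu)=\inf\{\mathrm{KL}(F,G): G((-\infty,m])=1,\ \mathbb E_G X>\mu\}.$$
When $B<\infty$, we say that a policy *matches the oracle* on $\nu$ if
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac1{\mathcal K^B(\nu_k,\mu_1)}\qquad\text{whenever }\Delta_k>0.\tag{1}$$
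This is the best constant available to a uniformly efficient learner who is told $B$ (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

**Existing strategies.** Given $B$, the bound (1) is attained by IMED (Honda and Takemura, 2015). For bounded rewards it is also attained by Non-Parametric Thompson Sampling (NPTS; Riou and Honda, 2020) and by MED (Baudry et al., 2023).

Without $B$, sub-polynomial regret on all bounded problems forces $\mathcal R_T/\log T\to\infty$ on each of them (Hadiji and Stoltz, 2023). One response is to accept a super-logarithmic rate (Ashutosh et al., 2021; Gupta et al., 2026). Another is to assume a parametric model (Cowan and Katehakis, 2015; Chan, 2020) or known shape constants (Lattimore, 2017; Do and Nguyen, 2026).

Baudry, Saux and Maillard (2021) pursue both routes with Dirichlet Sampling (DS). Their RDS algorithm has regret $O(\log T\log\log T)$. Their BDS algorithm has logarithmic regret, given numbers $\gamma,p$ such that each arm has mass at least $p$ within $\gamma$ of its endpoint. Its constant corresponds to an endpoint inflated by at least $\gamma$.

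**Motivations.** The DS framework lets a challenger's bonus depend on the whole history of the leader, but the proposed bonuses use only the leader's mean. The leader is pulled linearly often, so it also reveals its endpoint. This suggests a question: *can the other arms supply the bonus, and on exactly which problems is this as good as knowing the bound?*

The impossibility result above leaves this open. Its proof moves the endpoint of a single arm, so it does not apply to arms that share an unknown ceiling.

**Outline.** Section 2 defines Max Dirichlet Sampling (MDS). Section 3 gives its regret (Theorem 1) and two lower bounds for general policies (Theorems 2 and 3). To our knowledge, MDS is the first algorithm shown to attain (1) for arbitrary bounded arms with a common unknown endpoint. Section 4 works out examples, and the appendices contain the proofs.

Our lower bounds use the change of measure of Fan and Glynn (2021), developed further by Panda and Agrawal (2026). Those works concern a model fixed in advance, and Fan and Glynn also showed that a constant factor of extra exploration buys robustness. Do and Nguyen (2026) prove a related problem-by-problem converse under a variance-based exploration budget, with conditions that match up to constants. Here the model is learned from the arms, and both the threshold and the exponent are exact.

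## 2 Max Dirichlet Sampling

**Background.** A DS index is a randomly weighted average of an arm's rewards and one artificial reward, called the bonus. NPTS uses the known bound as its bonus. We keep the duels of Baudry et al. (2021) and the light forced exploration of Chan (2020), and we change the bonus. A parameter $c\ge1$ sets the amount of exploration, and $c=1$ is the default.

**Rounds.** Round 1 pulls every arm. Let $X_{i,l}$ be the $l$-th reward of arm $i$, and $\hat\mu_{i,n}$ the mean of its first $n$ rewards. Let $n_i(r)$ be its number of pulls after $r$ rounds.

The *leader* $\ell^r$ maximizes $n_i(r)$, with ties broken by the largest empirical mean and then by index. Its empirical mean is denoted $\hat\mu^r$. Arms with strictly fewer pulls than the leader are *challengers*.

**The index.** Put $h_r=\lceil\log^2(r+1)\rceil$, $\varepsilon_r=1/\log\log(r+15)$ and $c_r=c+\varepsilon_r\le c+1$. The bonus is
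$$\mathcal B_r=\max\{X_{i,l}: i\le K,\ l\le \min(n_i(r),h_r)\}.$$

> **Algorithm 1 (MDS).** After round $r$, a challenger $k$ with $n=n_k(r)$ rewards wins its duel if one of the following holds:
>
> 1. $n\le\sqrt{\log r}$;
> 2. $\hat\mu_{k,n}\ge\hat\mu^r$;
> 3. $w_0\mathcal B_r+\sum_{l=1}^n w_lX_{k,l}\ge\hat\mu^r$, for fresh weights $w\sim\mathrm{Dir}(1,1/c_r,\dots,1/c_r)$.
>
> Round $r+1$ pulls each winner once. If there is no winner, it pulls the leader.

MDS needs neither the horizon nor any information about the arms. The window $h_r$ matters only when $B=\infty$. The term $\varepsilon_r$ matters only in the critical case of Theorem 1.

## 3 Regret Analysis and Main Results

For $\mu<m$ and $\lambda\in[0,1]$, let
$$g_\lambda^{m,\mu}(x)=\Big(1+\lambda\frac{\mu-x}{m-\mu}\Big)\mathbf 1(x\le m).$$
We use the following formula of Honda and Takemura (2015). If $F$ is light-tailed and supported in $(-\infty,m]$, then
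$$\mathcal K^m(F,\mu)=\max_{\lambda\in[0,1]}\mathbb E_F\log g_\lambda^{m,\mu}(X).\tag{2}$$

For any light-tailed $F$, and with $\sup\emptyset=0$, define
$$\theta(F,m,\mu)=\sup\{s>0:\ \mathbb E_F[g_\lambda^{m,\mu}(X)^s]\le1\text{ for all }\lambda\in[0,1]\}.$$
By Jensen's inequality and Fatou's lemma, the condition in braces holds for every finite $s\in(0,\theta]$. The quantity that governs the regret is
$$\Theta(\nu)=\min_{j:\Delta_j>0}\ \inf_{\substack{m\in\mathbb R\\ m\ge b_j,\ m>\mu_j}}\ \sum_{i:\mu_i\ne\mu_j}\theta(\nu_i,m,\mu_j)\ \in[0,\infty].$$

The intuition is as follows. A sub-optimal arm $j$ keeps the lead with bonus $m$ if every other arm looks worse than $\mu_j$ and shows no reward above $m$. Arm $i$ does so until time $T$ with probability about $T^{-c\,\theta(\nu_i,m,\mu_j)}$.

**Regret decomposition.** Fix a sub-optimal arm $k$ and an integer $n_0$. Let $U_k$ count the rounds $r<T$ in which the leader is optimal, $n_k(r)\ge n_0$, and $k$ wins. The first $T$ pulls occur within $T$ rounds, so
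$$N_k(T)\le1+n_0+U_k+\sum_{r<T}\mathbf 1(\Delta_{\ell^r}>0).\tag{3}$$

Controlling the last term is the main step of the analysis. It cannot be done one arm at a time, because the arms interact through the bonus.

**Proposition 1 (Sub-optimal leader).** *Let $\vartheta\in(0,\Theta]$ be finite. There are constants $A,\eta_0>0$ and $M\in\mathbb R$ such that, for large $r$ and uniformly in $\eta\in[1/\log r,\eta_0]$,*
$$\mathbb P(\Delta_{\ell^r}>0)\le r^{-\vartheta(c_r-A\eta)}e^{O(\log^{3/4}r)}+\sum_{j:\Delta_j>0}e^{-\frac12p_j(\eta)\log^2r},$$
*where $p_j(\eta)=\mathbb P(X_j\ge\min(b_j-\eta,M))>0$.*

**Proposition 2 (Optimal leader).** *We have $\mathbb E U_k=O(1)$ in each of the following cases.*

* *(i) $B<\infty$ and $n_0=\lceil a\log T\rceil$, for any $a>c/\mathcal K^B(\nu_k,\mu_1)$.*
* *(ii) $n_0=\lceil a\log T\log\log T\rceil$, for a large enough constant $a$.*

### 3.1 Technical tools: two-sided bounds on the boundary crossing probability

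For a sample $x_1,\dots,x_n$, write
$$W^{m,\mu}=\max_{\lambda\in[0,1]}\prod_{l=1}^n g_\lambda^{m,\mu}(x_l).$$
We write $W_{i,n}^{m,\mu}$ when the sample consists of the first $n$ rewards of arm $i$.

**Lemma 1.** *Let $x_1,\dots,x_n\le m$, $\mu<m$, $\alpha\in(0,1]$ and $w\sim\mathrm{Dir}(1,\alpha,\dots,\alpha)$. Then*
$$e^{-3n^{3/4}}(W^{m,\mu})^{-\alpha}\le\mathbb P\Big(w_0m+\sum_{l}w_lx_l\ge\mu\Big)\le(W^{m,\mu})^{-\alpha}.$$

For $\alpha=1$, the upper bound appears in Riou and Honda (2020) and Baudry et al. (2021). The lower bound requires neither discretization nor a lower bound on the data. The next lemma uses a grid argument of Cappé et al. (2013), and allows arm $i$ to have mass above $m$.

**Lemma 2.** *For finite $s\in[0,\theta(\nu_i,m,\mu)]$ and $x>0$,*
$$\mathbb P(W_{i,n}^{m,\mu}\ge x)\le(n+2)(e/x)^s.$$

### 3.2 Guarantees for MDS and matching lower bounds

Call a policy **$c$-efficient** if, on every problem with $B<\infty$,
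$$\mathbb P(N_k(T)>a\log T)\to0\qquad\text{whenever }\Delta_k>0\text{ and }a>c/\mathcal K^B(\nu_k,\mu_1).$$
On a typical run, such a policy explores at most $c$ times as much as the oracle.

Call $\nu$ **regular** if each sub-optimal arm with $b_j<\infty$ satisfies $\nu_j([b_j-\eta,b_j])\ge\eta^{a}$ for some $a$ and all small $\eta>0$.

**Theorem 1 (Regret of MDS).** *MDS is $c$-efficient. Moreover:*

* *(i) Suppose that $c\Theta>1$, or that $c\Theta=1$ and $\nu$ is regular. Then $\mathcal R_T=O(\log T\log\log T)$. If also $B<\infty$, every sub-optimal arm satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[N_k(T)]}{\log T}\le\frac c{\mathcal K^B(\nu_k,\mu_1)}.$$
* *(ii) If $c\Theta\le1$, then $\mathcal R_T\le T^{1-c\Theta+o(1)}$.*

**Theorem 2 (Lower bound).** *Suppose that the sub-optimal arms of $\nu$ have distinct means and that $c\Theta<1$. Then every $c$-efficient policy satisfies $\mathcal R_T\ge T^{1-c\Theta-o(1)}$ on $\nu$.*

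So MDS has the best exponent among $c$-efficient policies on every problem with distinct means. If such a problem is regular and bounded, and some 1-efficient policy matches the oracle on it, then MDS with $c=1$ does too.

The threshold $\Theta=1$ has a simple interpretation.

**Proposition 3 (Clipped-mean criterion).** *We have $\Theta\ge1$ if*
$$\mathbb E[\min(X_1,b_j)]\ge\mu_j\qquad\text{for every sub-optimal }j,\tag{4}$$
*and $\Theta>1$ if these inequalities are strict. For $K=2$, condition (4) is equivalent to $\Theta\ge1$. Finally, $\Theta>0$ if no sub-optimal arm is a point mass.*

**Corollary 1 (Common endpoint).** *MDS with $c=1$ matches the oracle on every problem with $b_1=\dots=b_K<\infty$. It has regret $O(\log T\log\log T)$ on every problem whose sub-optimal arms are unbounded above.*

In both cases the left side of (4) equals $\mu_1$, so the inequalities are strict. No assumption on the mass near the endpoint is needed.

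The last result replaces efficiency by the usual notion of optimality, required only on problems with a common endpoint. Condition (4) remains necessary.

**Theorem 3 (The criterion cannot be weakened).** *Let $K=2$, and consider any policy that matches the oracle on all problems with $b_1=b_2<\infty$. Let $\nu$ violate (4). Suppose that the support of $\nu_1$ is an interval and that $\nu_2$ is not a point mass. Then $\theta(\nu_1,b_2,\mu_2)<1$, and on $\nu$,*
$$\mathcal R_T\ge T^{1-\theta(\nu_1,b_2,\mu_2)-o(1)}.$$

## 4 Application to Some Reward Models

We take $c=1$ throughout this section.

**Ordered arms.** The map $x\mapsto\min(x,b_j)$ is non-decreasing and concave. Hence (4) holds whenever the best arm dominates the others in the first- or second-order stochastic sense. It is strict for translates of any non-degenerate distribution.

For capped rewards $X_k\sim\min(Y,b_k)$, such as sales under different capacities, (4) holds with equality. These problems are regular, since sub-optimal arms have an atom at their endpoint. MDS therefore matches the oracle on them.

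**A problem with polynomial regret.** Let $\nu_1=\mathcal U[0,1]$ and $\nu_2=\mathcal U[0.3,0.6]$, and write $\mu=0.45$. For $\lambda>0$ we have $g_\lambda^{m,\mu}\le g_1^{m',\mu}$, where $m'=\mu+(m-\mu)/\lambda$. So only $\lambda=1$ needs to be checked.

For $s\le1$, the inequality $\mathbb E[g_1^{m,\mu}(X_1)^s]\le1$ holds for all $m\ge1$ by Jensen's inequality. For $m\le1$ it reads
$$m^{1+1/s}\le(1+s)^{1/s}(m-\mu).$$
By convexity, this holds on $[0.6,1]$ if and only if it holds at $0.6$. Therefore $\Theta=\theta(\nu_1,0.6,\mu)\approx0.787$ is the positive root of $0.6\cdot4^s=1+s$.

The regret exponent of MDS is thus about $0.213$. By Theorem 3, no policy that is optimal for common endpoints has a smaller one.

**A bad arm can help.** Add $\nu_3=\mathrm{Bernoulli}(0.3)$ to the previous problem. For $m\in[0.6,1)$,
$$\theta(\nu_3,m,\mu)\ge\frac{\log(1/0.7)}{\log4}>0.25.$$
For $m\ge1$, arm 1 alone contributes at least 1 against either sub-optimal arm. Hence $\Theta\ge1$. The new arm is the worst of the three, but it reveals the range, and MDS now matches the oracle.

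## 5 Conclusion

A running maximum over the arms can replace the upper bound in Dirichlet Sampling. It has no first-order cost when the endpoint is shared, and $\Theta$ gives its cost elsewhere.

Our results are asymptotic, and two cases are not fully resolved. For critical problems that are not regular we prove only $\mathcal R_T\le T^{o(1)}$. Theorem 2 does not cover ties between sub-optimal arms. It would also be interesting to know which other model parameters can be read from the leader at no cost.

## A Proofs of the Technical Tools

**Proof of Lemma 1.** Let $y_l=(\mu-x_l)/(m-\mu)\ge-1$. Write $w$ as the normalization of independent variables $E\sim\mathrm{Exp}(1)$ and $G_l\sim\mathrm{Gamma}(\alpha,1)$. With $S=\sum_l G_ly_l$, the probability to be bounded is
$$\mathbb P(E\ge S)=\mathbb E e^{-S_+}.$$
For $\lambda\in[0,1)$ we have $S_+\ge\lambda S$ and $\mathbb E e^{-\lambda S}=\prod_l(1+\lambda y_l)^{-\alpha}$. Optimizing over $\lambda$ gives the upper bound.

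For the lower bound, set $\delta=n^{-1/4}/2$. Let $\lambda$ maximize $\sum_l\log(1+\lambda y_l)$ on $[\delta,1-\delta]$. The derivative at this point is $Z=\sum_l z_l$, where
$$z_l=\frac{y_l}{1+\lambda y_l}\in\Big[-\frac1{1-\lambda},\frac1\lambda\Big].$$
Under the tilted law $d\mathbb P_\lambda\propto e^{-\lambda S}d\mathbb P$, the $G_l$ are independent Gamma variables with rates $1+\lambda y_l$. So $S$ has mean $\alpha Z$ and variance $\alpha\sum_l z_l^2\le n/\delta^2$.

The function $\psi(x)=x_+-\lambda x$ is 1-Lipschitz. If $Z>0$, then $\lambda=1-\delta$ and $Z\le2n$. If $Z<0$, then $\lambda=\delta$ and $|Z|\le2n$. In all cases $\psi(\alpha Z)\le2\delta n$, and hence
$$\mathbb E_\lambda\psi(S)\le2\delta n+\sqrt n/\delta=3n^{3/4}.$$
By Jensen's inequality,
$$\mathbb E e^{-S_+}=\mathbb E[e^{-\lambda S}]\;\mathbb E_\lambda[e^{-\psi(S)}]\ge(W^{m,\mu})^{-\alpha}e^{-3n^{3/4}}.\qquad\square$$

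**Proof of Lemma 2.** The case $s=0$ is trivial. Let $\delta=1/(n+1)$. For each $\lambda$ there is $v\in[0,1]$ such that $\lambda'=(1-\delta)\lambda+\delta v$ is a multiple of $\delta$. Since $g_\lambda$ is non-negative and affine in $\lambda$, we have $g_{\lambda'}\ge(1-\delta)g_\lambda$.

As $(1-\delta)^n\ge1/e$, the variable $W_{i,n}^{m,\mu}$ is at most $e$ times the largest of $n+2$ products. Each product has $s$-th moment at most 1. Markov's inequality and a union bound conclude. $\square$

**Two comparisons.** Let $\mu<m\le m'$ and $\mu'<m'$, and set $\kappa=\max\{1,(m'-\mu')/(m-\mu)\}$. For $x\le m$,
$$g_\lambda^{m,\mu}(x)=1-\lambda+\lambda\frac{m-x}{m-\mu}\le\kappa\,g_\lambda^{m',\mu'}(x).\tag{5}$$
For a sample bounded by $m$, $W^{m,\mu}$ is the maximum of $\prod_l(1+\beta(\mu-x_l))$ over $\beta\in[0,1/(m-\mu)]$. For such a sample, therefore,
$$W^{m,\mu}\ge W^{m',\mu}.\tag{6}$$

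## B Proof of Proposition 1

The idea is to find a single round at which all arms with few pulls are unlikely to win, and then to use the independence of the reward streams. Throughout, $r$ is large. Let $4d$ be the smallest non-zero difference between two means, and set
$$p=\vartheta(c+1),\qquad u_0=\lfloor4^{-K}r\rfloor,\qquad q=\frac{\log^3r}{r}.$$
Let $D$ be the minimum of 1 and the positive numbers among the $b_i-\mu_i$. Set $\eta_0=D/4$.

### B.1 Typical events

**(E1)** By Chernoff bounds, there are constants $C_0,C_1>0$ such that the following holds with probability $1-O(r^{-p})$, where $L_0=\lceil C_0\log r\rceil$:
$$|\hat\mu_{i,n}-\mu_i|\le d\quad\text{for all }i\text{ and }n\ge L_0,\qquad\sum_{l\le L_0}(\mu_1-X_{1,l})_+\le C_1\log r.$$
Set $M=\mu_1+2C_1$ and $\bar M=M+1$.

**(E2)** For $\mu_i<\mu_j$, the variable $\log g_\lambda^{\bar M,\mu_j}(\min(X_i,\bar M))$ is bounded below when $\lambda<1$. Its mean is positive for small $\lambda>0$, because the derivative of the mean at $\lambda=0$ is positive.

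By Chernoff bounds, there is $C_2\ge C_0$ such that the following holds with probability $1-O(r^{-p})$, where $L=\lceil C_2\log r\rceil$. For every such pair, if the first $L$ rewards of arm $i$ are at most $\bar M$, then $W_{i,L}^{\bar M,\mu_j}\ge r^{c+1}$.

**(E3)** By Bernstein's inequality, with probability $1-O(r^{-p})$ we have $|\hat\mu_{i,n}-\mu_i|\le1/\log r\le\eta$ for all $i$ and all $n\ge u_0/K$.

**(E4)** Each sub-optimal arm $j$ has a reward of at least $\min(b_j-\eta,M)$ among its first $h_{u_0}$ rewards. Since $h_{u_0}\ge\frac12\log^2r$, the probability that this fails is at most the second term of the proposition.

**(E5)** Call arm $i$ *active* at round $t$ if it is a challenger, $n_i(t)<L$, and its conditional probability of winning is at least $q$. We require each arm to be active at no more than $r/\log r$ of the rounds $t\le r$.

An arm wins at most $L$ times while active. Also, the process
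$$\exp\big(\tfrac q2\,\#\{\text{active rounds}\}-\#\{\text{wins while active}\}\big)$$
is a supermartingale. So (E5) fails with probability at most $Ke^{L-\frac12\log^2r}=O(r^{-p})$.

The constants above do not depend on $\eta$. The terms $O(r^{-p})$ are absorbed by the first term of the proposition. From now on, assume (E1)–(E5) and $\Delta_{\ell^r}>0$.

### B.2 A round with no active arm

The leader at round $t$ has at least $t/K$ pulls. The lead changes only when another arm has the same number of pulls and an empirical mean at least as large. By (E1), the sequence $\mu_{\ell^t}$ is therefore non-decreasing on $[u_0,r]$.

This sequence has at most $K-1$ jumps. It is thus constant, equal to some $\bar\mu<\mu_1$, on an interval $[u,4u]$ with $u\in\{u_0,4u_0,\dots,4^{K-1}u_0\}$. We claim that
$$n_i(2u)<L_0\qquad\text{whenever }\mu_i>\bar\mu.\tag{7}$$

Suppose otherwise. By (E1), arm $i$ has a larger empirical mean than the leader throughout $[2u,4u]$. By the tie-breaking rule it is a challenger, and it wins every duel. The largest count does not increase when a challenger wins, so it stays at most $2u$. But $n_i(4u)>2u$, a contradiction.

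By (E5), there is a round $t\in[u,2u]$ at which no arm is active. Write $j=\ell^t$, $\hat\mu=\hat\mu^t$ and $m=\mathcal B_t$.

Every arm with $n_i(t)<L$ is a challenger that wins with probability less than $q$. Its rewards are at most $m$, because $L\le h_t$. Provided that $m>\hat\mu$, Lemma 1 and $c_t\ge c_r$ give, for each such arm,
$$W_{i,n_i(t)}^{m,\hat\mu}\ge x_0:=\big(qe^{3L^{3/4}}\big)^{-c_r}=r^{c_r}e^{-O(\log^{3/4}r)}.\tag{8}$$

### B.3 Locating the bonus

If $m\ge M$, then $\hat\mu<\mu_1<m$. By (7) and (E1),
$$\log W_{1,n_1(t)}^{m,\hat\mu}\le\frac{\sum_{l\le L_0}(\mu_1-X_{1,l})_+}{M-\mu_1}\le\tfrac12\log r,$$
which contradicts (8). So $m<M$, and (E4) gives $b_j-\eta\le m<M$.

Next we show that $\nu_j$ is not a point mass. Suppose that it is, so that $\hat\mu=\mu_j=b_j$. An arm with $\mu_i\ne\mu_j$ and no mass below $\mu_j$ would win surely, and would be active by (7).

So every arm with $\mu_i\ne\mu_j$ has mass below $\mu_j$. For each $s>0$, it follows that $\mathbb E[g_1^{m',\mu_j}(X_i)^s]\to\infty$ as $m'\downarrow\mu_j$. This gives $\Theta=0$, which is excluded.

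Hence $b_j-\mu_j\ge D$, and (E3) gives $m-\hat\mu\ge D-2\eta\ge D/2$. In particular, (8) applies.

### B.4 Using independence

Let $m'$ be the smallest point of the grid $\{b_j,b_j+\eta,b_j+2\eta,\dots\}$ with $m'\ge m$. Then $m'\le m+\eta\le\bar M$. Set $A=5C_2/D$ and $x=x_0r^{-A\eta}$. We claim that
$$\max_{n\le L}W_{i,n}^{m',\mu_j}\ge x\qquad\text{for all }i\text{ with }\mu_i\ne\mu_j.\tag{9}$$

If $n_i(t)<L$, this follows from (8) and (5), since $\kappa\le1+4\eta/D$ and hence $\kappa^L\le r^{A\eta}$.

If $n_i(t)\ge L$, then $\mu_i<\mu_j$ by (7). The first $L$ rewards of arm $i$ are at most $m$. So (6) and (E2) give $W_{i,L}^{m',\mu_j}\ge r^{c+1}\ge x$.

There are $O(\log r)$ possible pairs $(j,m')$. Fix one. By the definition of $\Theta$, we can choose $s_i\in[0,\theta(\nu_i,m',\mu_j)]$ with $\sum_{i:\mu_i\ne\mu_j}s_i=\vartheta$. The conditions in (9) concern independent reward streams. By Lemma 2, their joint probability is at most
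$$(L(L+2))^K(e/x)^{\vartheta}=r^{-\vartheta(c_r-A\eta)}e^{O(\log^{3/4}r)}.$$
A union bound over the pairs completes the proof. $\square$

## C Regret Upper Bounds

### C.1 Proof of Proposition 2

Fix $c'>c$, $\mu\in(\mu_k,\mu_1)$ and numbers $m_n>\mu$. Let $\mathcal E_n$ be the event that:

* every optimal arm $i$ has $\hat\mu_{i,n'}\ge\mu$ for all $n'\ge n$;
* the first $h_T$ rewards of every arm are at most $m_n$;
* $W_{k,n}^{m_n,\mu}\ge T^{c'}$.

Consider a round $r<T$ with $n_k(r)=n\ge n_0$, $\hat\mu^r\ge\mu$, $\mathcal B_r\le m_n$ and $W_{k,n}^{m_n,\mu}\ge T^{c'}$. For large $T$, rule 1 does not apply, and $c_r\le c'$ because $r\ge n_0$. Rule 2 does not apply either, since $W_{k,n}^{m_n,\mu}>1$ forces $\hat\mu_{k,n}<\mu$.

Raising the bonus to $m_n$ and lowering the threshold to $\mu$ can only help arm $k$. By Lemma 1, it wins with conditional probability at most $1/T$. Each value of $n$ yields at most one win, so
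$$\mathbb E U_k\le1+\sum_{n\ge n_0}\mathbb P(\mathcal E_n^c).\tag{10}$$

*Case (i).* Take $m_n=B$, and choose $c'>c$ with $c'/a<\mathcal K^B(\nu_k,\mu_1)$. There exist $\mu<\mu_1$ and $\lambda<1$ such that
$$\mathbb E\log g_\lambda^{B,\mu}(X_k)>c'/a.$$
If $\mu_1<B$, this follows from (2), the bound $g_{(1-\delta)\lambda}\ge(1-\delta)g_\lambda$, and (5). If $\mu_1=B$, take $\lambda=1/2$ and let $\mu\uparrow B$.

Chernoff bounds now show that $\mathbb P(\mathcal E_n^c)$ is exponentially small in $n\ge n_0$, uniformly in $T$. So (10) is bounded.

*Case (ii).* Take $\mu=(\mu_1+\mu_k)/2$, $\delta=\Delta_k/4$ and $v=1+\mathbb E(\mu-X_k)^2$. Set
$$\beta_n=\frac{2c'\log T}{n\delta},\qquad m_n=\mu+\frac1{2\beta_n}.$$
By fourth-moment bounds, with probability $1-O(n^{-2})$,
$$\frac1n\sum_{l\le n}(\mu-X_{k,l})\ge\delta\qquad\text{and}\qquad\frac1n\sum_{l\le n}(\mu-X_{k,l})^2\le v.$$

Suppose also that these $n$ rewards are at most $m_n$. Use $\lambda=1/2$ and the inequality $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. For large $T$ and $n\ge n_0$,
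$$\log W_{k,n}^{m_n,\mu}\ge n(\beta_n\delta-\beta_n^2v)\ge n\beta_n\delta/2=c'\log T.$$
Since the arms are light-tailed, there is $a'>0$ such that
$$\mathbb P(\mathcal E_n^c)=O\big(n^{-2}+(h_T+n)e^{-a'n/\log T}\big).$$
So (10) is bounded when $a$ is large enough. $\square$

### C.2 Proof of Theorem 1

*Efficiency.* Rule 1 ensures that every arm is pulled infinitely often. Almost surely, all empirical means are eventually within $d$ of their limits. As in B.2, the leader's true mean is then non-decreasing, hence eventually constant. The argument for (7) shows that this constant is $\mu_1$.

The last sum in (3) is therefore almost surely bounded in $T$. Proposition 2(i) and Markov's inequality give $c$-efficiency.

*Expected regret.* If $\Theta=0$, claim (ii) is trivial. Otherwise apply Proposition 1 with a fixed, arbitrarily small $\eta$. For every finite $\vartheta\in(0,\Theta]$,
$$\mathbb P(\Delta_{\ell^r}>0)\le r^{-c\vartheta+o(1)}.$$
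Together with (3) and Proposition 2, this proves (ii), and it proves (i) when $c\Theta>1$.

Suppose finally that $c\Theta=1$ and that $\nu$ is regular. Take $\vartheta=1/c$ and $\eta=\varepsilon_r/(2A)$. The first term of Proposition 1 becomes
$$\frac1r\exp\Big(-\frac{\varepsilon_r\log r}{2c}+O(\log^{3/4}r)\Big),$$
which is summable. By regularity, each $p_j(\eta)$ is at least a negative power of $\log\log r$, so the second term is summable too. We conclude with (3) and Proposition 2. $\square$

## D Regret Lower Bounds

The first lemma is the classical argument of Lai and Robbins (1985), in the form used by Fan and Glynn (2021).

**Lemma 3.** *Let $\nu'$ differ from $\nu$ only on a set $I$ of arms. Let $a_i>0$ and*
$$\mathcal A_T=\{N_i(T)\le a_i\log T\text{ for all }i\in I\}.$$
*If $\sum_{i\in I}a_i\mathrm{KL}(\nu_i',\nu_i)<\xi<\infty$, then every policy satisfies*
$$\mathbb P_\nu(\mathcal A_T)\ge T^{-\xi}\big(\mathbb P_{\nu'}(\mathcal A_T)-o(1)\big).$$

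*Proof.* Let $\Lambda_T=\sum_{i\in I}\sum_{l\le N_i(T)}\log\frac{d\nu_i'}{d\nu_i}(X_{i,l})$. The strong law for maxima of partial sums gives $\mathbb P_{\nu'}(\mathcal A_T,\ \Lambda_T>\xi\log T)\to0$. Now use $\mathbb P_\nu(\mathcal A_T)\ge\mathbb E_{\nu'}[e^{-\Lambda_T}\mathbf 1_{\mathcal A_T}]$. $\square$

**Lemma 4.** *If $s>\theta(F,m,\mu)$, there is a light-tailed $Q$, supported in $(-\infty,m]$ and with mean below $\mu$, such that*
$$\mathrm{KL}(Q,F)<s\,\mathcal K^m(Q,\mu)<\infty.$$
*Its density with respect to $F$ is positive on $(-\infty,m)$.*

*Proof.* Choose $\lambda$ such that $g=g_\lambda^{m,\mu}$ satisfies $Z=\mathbb E_F[g^s]>1$. Let $dQ=g^s\,dF/Z$. This density has polynomial growth, so $Q$ is light-tailed. By (2),
$$0\le\mathrm{KL}(Q,F)=s\,\mathbb E_Q\log g-\log Z<s\,\mathbb E_Q\log g\le s\,\mathcal K^m(Q,\mu)<\infty.$$
Jensen's inequality then gives $\mathbb E_Qg>1$, that is, $\mathbb E_QX<\mu$. $\square$

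**Proof of Theorem 2.** Fix a pair $(j,m)$ with a finite sum in the definition of $\Theta$. For each $i\ne j$, take $s_i>\theta(\nu_i,m,\mu_j)$, and let $Q_i$ be given by Lemma 4. Form $\nu'$ by replacing each $\nu_i$, $i\ne j$, with $Q_i$.

In $\nu'$, arm $j$ is the unique optimal arm, and the largest endpoint $B'$ is at most $m$. Hence $\mathcal K^{B'}(Q_i,\mu_j)\ge\mathcal K^m(Q_i,\mu_j)$. By Lemma 4, we can choose $a_i>c/\mathcal K^m(Q_i,\mu_j)$ with $a_i\mathrm{KL}(Q_i,\nu_i)<cs_i$.

Efficiency on $\nu'$ gives $\mathbb P_{\nu'}(\mathcal A_T)\to1$. On $\mathcal A_T$ we have $N_j(T)\ge T/2$ for large $T$. By Lemma 3, for large $T$,
$$\mathcal R_T\ge\tfrac14\Delta_j\,T^{1-c\sum_{i\ne j}s_i}.$$
The sum $\sum_{i\ne j}s_i$ can be taken arbitrarily close to $\Theta$. $\square$

**Proof of Theorem 3.** Since (4) fails, $b=b_2$ is finite, and
$$\mathbb E\,g_1^{b,\mu_2}(X_1)=\frac{b-\mathbb E\min(X_1,b)}{b-\mu_2}>1.$$
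So $\theta(\nu_1,b,\mu_2)<1$. Also, $\nu_1$ has mass on both sides of $b$. Its support is an interval, so it charges $(b-\delta,b)$ for every $\delta>0$.

Take $s>\theta(\nu_1,b,\mu_2)$, and let $Q$ be given by Lemma 4. Both arms of $\nu'=(Q,\nu_2)$ have endpoint $b$, and its first arm is sub-optimal. Write $\mathcal K=\mathcal K^b(Q,\mu_2)$ and $Y_T=N_1(T)/\log T$. By assumption, $\limsup_T\mathbb E_{\nu'}Y_T\le1/\mathcal K$. We show that $Y_T\to1/\mathcal K$ in probability under $\nu'$.

Fix $0<a<1/\mathcal K$. There is a law $G$ on $(-\infty,b]$ with mean above $\mu_2$ and $a\,\mathrm{KL}(Q,G)<1$. We may take $G$ light-tailed with an atom at $b$. Indeed, let $f$ be the $Q$-density of its absolutely continuous part. Keep only the measure $(1-1/t)\min(f,t)\,Q$ and move all other mass to $b$. This does not lower the mean, and it preserves $a\,\mathrm{KL}(Q,G)<1$ for large $t$.

The policy matches the oracle on $(G,\nu_2)$, so Markov's inequality gives
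$$\mathbb P_{(G,\nu_2)}(Y_T\le a)=O(\log T/T).$$
Lemma 3 with $\xi\in(a\,\mathrm{KL}(Q,G),1)$ then yields $\mathbb P_{\nu'}(Y_T\le a)\to0$. Thus $\mathbb E_{\nu'}(1/\mathcal K-Y_T)_+\to0$. Combined with the bound on $\mathbb E_{\nu'}Y_T$, this gives the claimed convergence.

Finally, choose $a_1>1/\mathcal K$ with $a_1\mathrm{KL}(Q,\nu_1)<s$. Lemma 3 gives $\mathcal R_T\ge\frac14\Delta_2T^{1-s}$ on $\nu$ for large $T$. Let $s\downarrow\theta(\nu_1,b,\mu_2)$. $\square$

## E Proof of Proposition 3

*Sufficiency.* Assume (4), and fix a sub-optimal arm $j$. If $b_j=\infty$, its term in $\Theta$ is infinite. If $b_j=\mu_j$, then (4) forces $X_1\ge\mu_j$ almost surely, so $\theta(\nu_1,m,\mu_j)=\infty$ for all $m>\mu_j$.

Otherwise, put $\beta_0=1/(b_j-\mu_j)$ and
$$\phi_s(\beta)=\mathbb E\big[(1+\beta(\mu_j-X_1))_+^s\big].$$
For $m\ge b_j$, we have $\mathbb E[g_\lambda^{m,\mu_j}(X_1)^s]\le\phi_s(\beta)$, where $\beta=\lambda/(m-\mu_j)\in[0,\beta_0]$.

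For $s\ge1$, the function $\phi_s$ is convex and $\phi_s(0)=1$. So $\phi_s(\beta_0)\le1$ implies $\theta(\nu_1,m,\mu_j)\ge s$ for all $m\ge b_j$. Condition (4) says exactly that $\phi_1(\beta_0)\le1$. If it is strict, then $\phi_s(\beta_0)\le1$ for some $s>1$ by continuity.

*Necessity for two arms.* If (4) fails, then $\mathbb E\,g_1^{m,\mu_2}(X_1)>1$ for $m$ slightly above $b_2$. Hence $\Theta<1$.

*Positivity.* Fix a sub-optimal arm with $\mu_j<b_j<\infty$. Choose $m^*$ with $\mu_j\le\mathbb E\min(X_1,m^*)<\mu_1$, so that $\pi=\mathbb P(X_1\le m^*)<1$.

For $m\ge\max(m^*,b_j)$, we have $\mathbb E\,g_\lambda^{m,\mu_j}(X_1)\le1$, and so $\theta(\nu_1,m,\mu_j)\ge1$. For $b_j\le m\le m^*$ and $s<1$, Hölder's inequality gives
$$\mathbb E[g_\lambda^{m,\mu_j}(X_1)^s]\le\Big(1+\frac{\mathbb E(\mu_j-X_1)_+}{b_j-\mu_j}\Big)^s\pi^{1-s}.$$
The right side does not depend on $m$ or $\lambda$, and it is at most 1 for small $s>0$. Hence $\Theta>0$. $\square$
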